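\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\hamm}{\mathrm{Hamm}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\allowdisplaybreaks

\title{Phase transitions for subject clustering by globally optimized\\ VAE and IF-VAE with an unrestricted decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to cluster high-dimensional data is to train a Variational Auto-Encoder (VAE) and apply k-means to the latent means. Chen, Jin and Ke reported that this does poorly on gene expression data, that adding feature selection (IF-VAE) helps, and that the result still trails the linear method IF-PCA.

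We prove this ordering in their Rare/Weak model, for a globally optimized VAE with a diagonal Gaussian encoder, an unrestricted decoder and a prescribed decoder variance. Consider $n$ subjects from a two-class Gaussian mixture with means $\pm\mu\in\R^m$, where $\log m\asymp\log n$. The critical value of $\|\mu\|^2$ is $\sqrt m$, whereas PCA needs only about $1+\sqrt{m/n}$. If $\|\mu\|^2\le m^{1/2-c}$, then for every fixed latent dimension, all minimizers and all sufficiently accurate approximate minimizers cluster no better than a random guess. If $m^{1/2+c}\le\|\mu\|^2\le m^{1-c}$, then with latent dimension one and unit decoder variance, all minimizers cluster consistently. This gives the exact phase boundaries of VAE and of IF-VAE with $\chi^2$ screening. The first is never as good as that of IF-PCA. The second matches it on at most one segment.
\end{abstract}

\section{Introduction}
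Suppose $n$ subjects are measured on $p$ features and belong to two unknown classes. We wish to recover the classes when $p\gg n$ and only a few features are useful. Most methods first reduce the dimension and then run k-means. The reduction may be linear, as in PCA, or nonlinear, as in the Variational Auto-Encoder (VAE) \cite{KW}. Either can be preceded by a feature selection step, called the IF-step. This gives IF-PCA \cite{JW} and IF-VAE \cite{CJK}.

Chen, Jin and Ke \cite{CJK} compared these methods on microarray and single-cell data. In their experiments VAE was often worse than plain k-means. IF-VAE was much better than VAE, but it only matched IF-PCA on some data sets and fell behind on others. Building on \cite{JKW}, they derived the region where PCA and IF-PCA succeed in a Rare/Weak model, and they left a theory of VAE open. Their findings raise two questions.
\begin{itemize}
\item A VAE with a linear decoder is essentially PCA \cite{Dai}. Can the freedom to be nonlinear make it fundamentally worse, even when optimization is perfect?
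\item Where exactly do VAE and IF-VAE succeed, and how much does the IF-step repair?
\end{itemize}
We answer both for the VAE with an unrestricted decoder, trained to its global optimum. Let the VAE receive $m$ features from a Gaussian mixture with means $\pm\mu$ and identity covariance, with $\log m\asymp\log n$, and fix $c>0$.
\begin{itemize}
\item If $\|\mu\|^2\le m^{1/2-c}$, the clustering error tends to $1/2$ (Theorem \ref{thm:LB}). This holds for every fixed latent dimension, for a wide range of decoder variances, and for every encoder within an explicit tolerance of the optimum. When $m\ge n$, PCA succeeds with a value of $\|\mu\|^2$ that is smaller by a factor of about $\sqrt n$.
\item If $m^{1/2+c}\le\|\mu\|^2\le m^{1-c}$, the error of the exact optimum tends to $0$, provided that the latent dimension and the decoder variance both equal one (Theorem \ref{thm:UB}).
\item In the Rare/Weak model, these results determine the phase boundaries of VAE and of IF-VAE with $\chi^2$ screening (Theorem \ref{thm:phase}). IF-VAE reaches the boundary of IF-PCA exactly when the number of useful features is between $n$ and $\sqrt p$, on the polynomial scale.
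\end{itemize}

The mechanism is as follows. An optimal VAE gives each subject its own cell of the latent space, and almost all cells lie along a line. The data enter the loss mainly through the distances between subjects in adjacent cells, as in a traveling salesman problem. The VAE thus relies on about $n$ pairwise distances, chosen for their favorable noise, while PCA averages over all of them. We show that the order of the cells is essentially unrelated to the labels below the threshold. Above it, the optimum places one class after the other.

Several ingredients have appeared before. The formula for the optimal decoder and the resulting memorization are known \cite{RV,Bozkurt}. Rezende and Viola \cite{RV} showed that unrestricted encoders lead to equiprobable partitions of the latent space. The loss of such a partition does not depend on which subject occupies which cell, and that assignment is our subject. Dai et al.\ \cite{Dai} showed that one latent dimension suffices for memorization. Kalinin \cite{Kalinin} describes latent layouts by a pair potential, a viewpoint that we also use. High-dimensional asymptotics are available for the linear VAE \cite{IH}, and \cite{Mendes} gives a different model in which nonlinear auto-encoders beat PCA. The scale $\|\mu\|^2\approx\sqrt m$ is familiar from distance-based clustering \cite{DS}. To our knowledge, the clustering threshold of a VAE with an unrestricted decoder had not been determined.

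Section \ref{sec:methods} defines the models and methods, Section \ref{sec:theory} presents the results, and Section \ref{sec:disc} discusses their limits. The longer proofs are in the appendices.

\section{Models and methods}\label{sec:methods}
\subsection{Two models}
The first model describes the input of the VAE. For a non-random $\mu\in\R^m$,
\begin{equation}\label{model}
X_i=Y_i\mu+Z_i,\qquad Z_i\stackrel{iid}{\sim}N(0,I_m),\qquad 1\le i\le n,\qquad n^{c_0}\le m\le n^{1/c_0}.
\end{equation}
Here $c_0\in(0,1)$ is fixed, and the labels $Y_i$ are iid uniform on $\{-1,1\}$ and independent of the $Z_i$. We write $X$ and $Z$ for the matrices with rows $X_i'$ and $Z_i'$. The error of a procedure $\hat Y$ is
\[
\hamm(\hat Y,Y)=\E\Big[\min_{b=\pm1}n^{-1}\#\{i:\hat Y_i\ne bY_i\}\Big],
\]
so a random guess has error $1/2-o(1)$.

The second is the Rare/Weak model of \cite{CJK}. It is (\ref{model}) with $m=p$ and a random $\mu$, independent of $(Y,Z)$. With $\nu_a$ the point mass at $a$,
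\begin{equation}\label{RW}
\mu(j)\stackrel{iid}{\sim}(1-\epsilon_p)\nu_0+\frac{\epsilon_p}{2}(\nu_{\tau_p}+\nu_{-\tau_p}),\qquad n=p^\theta,\quad\epsilon_p=p^{-\beta},\quad\tau_p=p^{-\alpha},
\end{equation}
where $\theta,\beta\in(0,1)$ and $\alpha>0$ are fixed. Let $S$ be the support of $\mu$.

\subsection{The VAE clustering approach}
Fix a latent dimension $d$. An {\it encoder} $q$ assigns to subject $i$ the density $q_i$ of $N(a_i,\mathrm{diag}(\sigma_i^2))$ on $\R^d$. A {\it decoder} is a measurable map $f:\R^d\to\R^m$. For a prescribed decoder variance $v>0$, the loss is the negative evidence lower bound, up to an additive constant:
\begin{equation}\label{elbo}
\sum_{i=1}^n\Big\{\frac1{2v}\int\|X_i-f(z)\|^2q_i(z)\,dz+K_i\Big\},\qquad K_i=\mathrm{KL}\big(q_i\,\|\,N(0,I_d)\big).
\end{equation}
Changing $v$ is equivalent to changing the weight of the KL term. Define
\[
Q=\sum_iq_i,\quad r_i=\frac{q_i}Q,\quad\Omega_{ij}=\int\frac{q_iq_j}Q,\quad\ell_i=\sum_{j\ne i}\Omega_{ij},\quad D_{ij}=\frac{\|X_i-X_j\|^2}{2v},\quad P=\frac mv.
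\]
The matrix $\Omega$ is symmetric with unit row sums. We may view $\Omega_{ij}$ as the probability that subject $i$ is mistaken for subject $j$. The best decoder is $f=\sum_ir_iX_i$, and with it (\ref{elbo}) becomes
\begin{equation}\label{loss}
\cL(q)=\cL(q;X)=\sum_{i<j}D_{ij}\Omega_{ij}+\sum_iK_i.
\end{equation}
This function is continuous and coercive in $(a_i,\log\sigma_i)_{i\le n}$, so it has a minimizer. We call $q$ {\it $\eta$-optimal} if $\cL(q)\le\min\cL+\eta$. VAE clustering has two steps.
\begin{itemize}
\item ({\it Training}). Find a minimizer of $\cL$.
\item ({\it Clustering}). Split $a_1,\dots,a_n$ into two groups by minimizing the k-means objective.
\end{itemize}

{\bf Remark 1} {\it (Finite networks)}. A wide enough encoder network can take arbitrary values at the $n$ data points. Decoders with one hidden ReLU layer and a linear output are dense in $L^2(Q)$ \cite{Hornik}. So for each data set and each $\eta>0$, well-minimized networks of sufficient width are $\eta$-optimal.

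\subsection{IF-VAE}
We use the IF-step analyzed in \cite[Section 4.1]{CJK}. Let $x_j$ be column $j$ of $X$, and let $\psi_j=(\|x_j\|^2-n)/\sqrt{2n}$.
\begin{itemize}
\item ({\it IF-step}). Retain the features in $\hat S=\{j:\psi_j\ge\sqrt{2\log p}\}$. If $\hat S$ is empty, retain all features.
\item ({\it Clustering-step}). Apply VAE clustering to the retained columns of $X$.
\end{itemize}

\section{Phase transition for VAE and IF-VAE}\label{sec:theory}
\subsection{The lower bound}
\begin{thm}[Impossibility for VAE]\label{thm:LB}
Fix $d\ge1$ and $c\in(0,1/4)$. In Model (\ref{model}), suppose
\[
\|\mu\|^2\le m^{1/2-c},\qquad 8\log n\le m/v\le n^{1/c_0},
\]
and let $\eta=nm^{-1/2-c}$. With probability $1-o(1)$, uniformly over all $\eta$-optimal encoders, k-means on the latent means misclusters $(1/2-o(1))n$ subjects. In particular, $\hamm(\hat Y^{vae},Y)\to1/2$.
\end{thm}

For comparison, PCA succeeds once $\|\mu\|^2\gg\sqrt{m/n}+\log(n+m)$ \cite[Lemma 4.1]{CJK}. Theorem \ref{thm:LB} therefore covers many cases where the labels are easy to recover, and it cannot follow from an information bound. Its proof shows instead that the near-optimal encoders produce only $e^{o(n)}$ essentially different layouts. These layouts can be listed from the noise alone, and they are too few for any of them to correlate with the labels.

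\subsection{A useful lemma on the latent layout}
Both halves of the phase transition use the following deterministic lemma.

\begin{lemma}\label{lem:layout}
Fix $d$ and $c_0$. Suppose $8\log n\le P\le n^{1/c_0}$ and $P/2\le D_{ij}\le2P$ for all $i\ne j$. Let $q$ be $\eta_n$-optimal, where $\eta_n=o(n)$. Then $\sum_i\ell_i\le n\log n/P$ for large $n$. Moreover, there are a latent coordinate and a set $I$ of $n-o(n)$ subjects such that the following hold when all subjects are ordered by that coordinate of $a_i$.
\begin{itemize}
\item[(a)] For $i\in I$, $\ell_i\le1/P$ and $\log n\le K_i\le(1+o(1))\log n$.
\item[(b)] For distinct $i,j\in I$, $\Omega_{ij}\ge P^{-1-o(1)}$ if $i$ and $j$ are adjacent, and $\Omega_{ij}\le P^{-3}$ otherwise.
\item[(c)] Up to $o(n)$ subjects, k-means separates the first half of the order from the second half.
\end{itemize}
The error terms are uniform in the data and in $q$.
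\end{lemma}

\subsection{Achievability of VAE}
\begin{thm}[Possibility for VAE]\label{thm:UB}
Fix $c\in(0,1/4)$, and let $d=1$ and $v=1$. In Model (\ref{model}), suppose
\[
m^{1/2+c}\le\|\mu\|^2\le m^{1-c}.
\]
With probability $1-o(1)$, uniformly over all minimizers of $\cL$, k-means on the latent means misclusters $o(n)$ subjects. In particular, $\hamm(\hat Y^{vae},Y)\to0$.
\end{thm}

It is not enough to show that most neighbors share a label, since k-means fails if one class sits between two halves of the other. We must exclude even one extra change of class in the interior of the line. Such a change costs about $\|\mu\|^2/(m\log m)=o(1)$, while the whole loss is about $n\log n$. The proof therefore describes the minimizer precisely enough that it can be cut into pieces and reassembled at a smaller cost.

\subsection{Phase transition}
By \cite[Theorems 4.2 and 4.3]{CJK}, PCA (for $\beta<1/2$) and IF-PCA (for $\beta>1/2$) succeed in Model (\ref{RW}) when $\alpha<\alpha^*(\beta,\theta)$, where
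\[
\alpha^*(\beta,\theta)=\begin{cases}(1+\theta-2\beta)/4,&0<\beta\le1/2,\\ \theta/4,&1/2<\beta\le1-\theta/2,\\ (1-\beta)/2,&1-\theta/2<\beta<1.\end{cases}
\]
The corresponding curves for the nonlinear methods are
\[
\alpha^{vae}(\beta)=\frac{1-2\beta}4,\qquad
\alpha^{ifvae}(\beta,\theta)=\begin{cases}(1-2\beta)/4,&0<\beta\le(1-\theta)/2,\\ \theta/4,&(1-\theta)/2<\beta\le1-\theta,\\ (1-\beta)/4,&1-\theta<\beta<1.\end{cases}
\]

\begin{thm}[Phase transition]\label{thm:phase}
Consider Model (\ref{RW}) and the methods of Section \ref{sec:methods}, and let $p\to\infty$.
\begin{itemize}
\item If $\alpha>\alpha^{vae}(\beta)$, then $\hamm(\hat Y^{vae},Y)\to1/2$ for every fixed $d$ and $v$. If $\alpha<\alpha^{vae}(\beta)$, then $\hamm(\hat Y^{vae},Y)\to0$ for $d=v=1$.
\item The same two statements hold for IF-VAE, with $\alpha^{ifvae}(\beta,\theta)$ in place of $\alpha^{vae}(\beta)$.
\end{itemize}
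\end{thm}

\begin{proof}
Condition on $\mu$. We may assume $|S|\sim p^{1-\beta}$. For VAE, $m=p$ and $\|\mu\|^2/\sqrt m\sim p^{1/2-\beta-2\alpha}$, so Theorems \ref{thm:LB} and \ref{thm:UB} apply.

Now consider the IF-step. By Cram\'er's moderate deviation theorem, a useless feature enters $\hat S$ with probability $O(p^{-1}(\log p)^{-1/2})$. The score of a useful feature is its null score plus $\sqrt{n/2}\,\tau_p^2$ plus a $N(0,2\tau_p^2)$ term. If $\alpha\ge\theta/4$, a useful feature enters $\hat S$ with probability $p^{-1+o(1)}$. Then $\hat S$ is empty with probability $1-o(1)$, and IF-VAE equals VAE. If $\alpha<\theta/4$, then $\hat S=S$ with probability $1-o(1)$. The columns in $S$ follow Model (\ref{model}) with $m=|S|$ and $\|\mu\|^2=m\tau_p^2$. Since $\|\mu\|^2/\sqrt m\sim p^{(1-\beta)/2-2\alpha}$, the two theorems give success for $\alpha<(1-\beta)/4$ and failure for $\alpha>(1-\beta)/4$. Combining the cases gives the boundary $\max\{1-2\beta,\min(\theta,1-\beta)\}/4=\alpha^{ifvae}(\beta,\theta)$.
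\end{proof}

The three curves are ordered in the same way as the empirical results of \cite{CJK}.
\begin{itemize}
\item {\it VAE is suboptimal at every sparsity level.} For $\beta<1/2$, it loses $\theta/4$ in the exponent relative to PCA. For $\beta\ge1/2$, it fails for every $\alpha>0$.
\item {\it The IF-step helps.} It strictly enlarges the region of success whenever $\beta>(1-\theta)/2$.
\item {\it IF-VAE matches IF-PCA on at most one segment.} We have $\alpha^{ifvae}\le\alpha^*$, with equality if and only if $1/2\le\beta\le1-\theta$. For $\theta>1/2$, equality never holds.
\end{itemize}

{\bf Remark 2} {\it (Oracle selection)}. Suppose an oracle who knows $\mu$, but does not see the data, retains $m\ge n^{c_0}$ features. The retained signal is at most $\min(m,|S|)\tau_p^2\le\sqrt m\sqrt{|S|}\,\tau_p^2$. By Theorem \ref{thm:LB}, the VAE still fails when $\alpha>(1-\beta)/4$. So the loss on the last segment comes from the VAE-step, as \cite{CJK} suspected from the data.

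\section{Discussions}\label{sec:disc}
In a model where the class structure is linear, an unrestricted decoder raises the signal needed for clustering by a polynomial factor. More accurate optimization does not remove this loss, and neither does a larger fixed latent dimension or any KL weight in the range of Theorem \ref{thm:LB}. The required signal grows as the square root of the number of retained features, which explains why feature selection matters so much for VAE.

Our results have several limits. Theorem \ref{thm:UB} is proved only for exact minimizers with $d=v=1$. The boundaries are thus those of the best fixed choice of $(d,v)$, and success for $d\ge2$ is not established here. The theorems concern the objective and not a training algorithm. They do not cover narrow decoders, early stopping, a learned decoder variance, or the specific network used in \cite{CJK}. We also do not treat the window $\|\mu\|^2=m^{1/2+o(1)}$ or more than two classes. Since a linear decoder recovers PCA, it would be interesting to find how the threshold moves between the two extremes as the decoder widens.

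\appendix
\section{Proof of Lemma \ref{lem:layout}}
Throughout the appendices, $\phi$ denotes the standard normal density or measure, $\Phi$ is the standard normal CDF, $C$ is a generic constant, and
\[
t=\sqrt{2\log P}.
\]

\step{Step 1: the total loss.} Let $J=2t/\sqrt{2\pi e}$. Fix $B>0$ and cut $[-B,B]$ into $n$ intervals of equal Gaussian mass. In the first coordinate, center subject $i$ in the $i$th interval, with standard deviation equal to the length of the interval divided by $2t$. Use $N(0,1)$ in the other coordinates. Decode the $i$th interval as $X_i$ and everything else as $X_1$. The reconstruction cost per subject is at most $4P\Phi(-t)=o(1)$, and the KL term is $\log(nJ)-\log(2\Phi(B)-1)+o(1)$. Since $B$ is arbitrary, our encoder $q$ satisfies $\cL(q)\le n\log(nJ)+o(n)$.

Let $\pi_i=\int r_i\phi$, so that $\sum_i\pi_i=1$, and put
\begin{equation}\label{Ti}
T_i=\log(\pi_ie^{K_i}/J)+\{n\pi_i-1-\log(n\pi_i)\}+P\ell_i/4.
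\end{equation}
Since $D_{ij}\ge P/2$, we have $\sum_iT_i\le\cL(q)-n\log(nJ)\le o(n)$. The test $r_i$ has mean $1-\ell_i$ under $q_i$ and mean $\pi_i$ under $\phi$. By the data processing inequality,
\begin{equation}\label{dpi}
K_i\ge(1-\ell_i)\log(1/\pi_i)-\log2.
\end{equation}
Using $P\ge8\log n$ and $\log x\le x/2$, we obtain
\begin{equation}\label{crude}
T_i\ge n\pi_i/2+P\ell_i/8-\log J-2.
\end{equation}
Summing over $i$ proves $\sum_i\ell_i\le n\log n/P$.

Let $A_k=n^{-1}\sum_i\{a_i(k)^2+\sigma_i(k)^2\}$. Rescaling coordinate $k$ by $A_k^{-1/2}$ keeps $\Omega$ and lowers the loss by $n(A_k-1-\log A_k)/2$. Hence $A_k\to1$. So only $O(n/\log^2t)$ subjects have $\|a_i\|^2+\|\sigma_i\|^2>\log^2t$. By (\ref{crude}), their $T_i$ add up to at least $-o(n)$.

\step{Step 2: a single subject.} Consider any other subject with $T_i\le1$, and drop the index $i$. By (\ref{crude}), $n\pi$ and $P\ell$ are $O(\log t)$. By (\ref{dpi}), $K\ge(1-o(1))\log n$. So some coordinate, say the first, has $\sigma(1)\le n^{-1/(2d)}$. Call it the narrow coordinate. Writing $z(k)=a(k)+\sigma(k)g_k$, we have
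\[
e^K\phi(z)/q(z)=\exp\Big(\sum_kU_k\Big),\qquad U_k=\tfrac12(1-\sigma(k)^2)(g_k^2-1)-a(k)\sigma(k)g_k.
\]
Fix a small $\delta>0$ and let $G=\{|g_1|\le(1-\delta)t,\ |g_k|\le\log t\text{ for }k\ge2\}$. On $G$ the ratio above is at most $P^{1-\delta}$. Hence $e^K\int_G(1-r)\phi\le P^{1-\delta}\ell=o(1)$, and
\begin{equation}\label{cell}
e^K\pi\ge e^K\int_Gr\phi=(1-\delta+o(1))J\prod_{k\ge2}h(a(k),\sigma(k))-o(1),
\end{equation}
where
\[
h(a,\sigma)=\phi(0)\,e^{(\sigma^2-1)/2}\int_{|g|\le\log t}e^{-\sigma^2g^2/2}\cosh(a\sigma g)\,dg.
\]
Along any subsequence on which $\sigma\to0$, $\sigma\to\infty$ or $|a|\to\infty$, we have $h\to\infty$. If $(a,\sigma)$ tends to $(a_0,\sigma_0)\in\R\times(0,\infty)$, then $\log h$ tends to $\mathrm{KL}(N(a_0,\sigma_0^2)\|N(0,1))$. So $h\ge1-o(1)$, and $h\to1$ only if $(a,\sigma)\to(0,1)$.

Since $\delta$ is arbitrary, all three terms in (\ref{Ti}) are at least $-o(1)$. As $\sum_iT_i\le o(n)$, all three are $o(1)$ for all but $o(n)$ subjects. Call these subjects {\it regular}. A regular subject has $P\ell\to0$ and $e^K\sim nJ$, which gives (a). Its other coordinates tend to $N(0,1)$. In the narrow coordinate, the relation $e^K\sim nJ$ reads
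\begin{equation}\label{width}
2t\,\sigma(1)\,\phi(a(1))\sim1/n.
\end{equation}
Thus the slab $S_i=\{|z(1)-a_i(1)|\le t\sigma_i(1)\}$ has $\phi(S_i)\sim1/n$. By (\ref{cell}), also $\int_{S_i}r_i\phi\sim1/n$.

\step{Step 3: the layout.} Since $\sum_ir_i=1$, the union of the slabs of the regular subjects has Gaussian mass $1-o(1)$. Let $b_k$ be the mass of the union of the slabs with narrow coordinate $k$. The coordinates are independent under $\phi$, so $\prod_k(1-b_k)=o(1)$. Hence one of them, say $b_1$, tends to $1$. So $n-o(n)$ regular subjects have narrow coordinate $1$, and from now on we call only those regular.

Under $\Phi$, their slabs become intervals of length $(1+o(1))/n$, centered at $\Phi(a_i(1))$ up to $o(1/n)$. These intervals cover all but $o(1)$ of $[0,1]$. It follows that the successive gaps $\Delta$ between the centers satisfy $\sum|\Delta-1/n|=o(1)$. So the empirical law of the $a_i(1)$ tends to $N(0,1)$. Together with $A_k\to1$, this gives $n^{-1}\sum_ia_i(1)^2\to1$. For $k\ge2$ we get $n^{-1}\sum_ia_i(k)^2\to0$, because $\sigma_i(k)\to1$ for regular $i$.

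Therefore the empirical law of the $a_i$ converges in the quadratic Wasserstein distance to $N(0,1)$ on the first axis. The limit has a unique optimal pair of k-means centers, namely $\pm\sqrt{2/\pi}$ on that axis. Optimal centers converge under this mode of convergence when the limiting pair is unique \cite{Pollard}. This proves (c).

\step{Step 4: the matrix $\Omega$.} Let $I$ consist of the regular subjects whose two nearest neighbors on each side are regular, with all four gaps equal to $(1+o(1))/n$ on the scale of $\Phi$. If the $o(1)$ decays slowly enough, then $|I|=n-o(n)$.

If $i,j\in I$ are not adjacent, (\ref{width}) gives $|a_i(1)-a_j(1)|\ge(4-o(1))t\max\{\sigma_i(1),\sigma_j(1)\}$. Hence $\Omega_{ij}\le\int\min(q_i,q_j)\le P^{-4+o(1)}$.

If $j$ immediately follows $i$, then $\sigma_j(1)\sim\sigma_i(1)$ and $a_j(1)-a_i(1)\sim2t\sigma_i(1)$. In the coordinates $g$ of subject $i$, let $G'=\{1-2\delta\le g_1/t\le1-\delta,\ |g_k|\le1\text{ for }k\ge2\}$. Then $\int_{G'}r_iq_i\ge q_i(G')-\ell_i\ge1/P$, and $q_j/q_i\ge P^{-8\delta-o(1)}$ on $G'$. So $\Omega_{ij}=\int r_iq_j\ge P^{-1-9\delta}$. This proves (b). \qed

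\section{Proof of Theorem \ref{thm:LB}}
We use Sudakov's inequality \cite[Section 7.4]{Vershynin}. It states that if a set $A$ contains $N$ points at mutual distances at least $\varepsilon$, and $g$ is standard Gaussian, then $\varepsilon\sqrt{\log N}\le C\,\E\sup_{x\in A}\langle x,g\rangle$.

\step{Step 1: removing the labels.} With probability $1-o(1)$,
\begin{equation}\label{good}
\max_{i,j}|\langle Z_i,Z_j\rangle-m1\{i=j\}|\le C\sqrt{m\log n},\qquad\max_i|\langle\mu,Z_i\rangle|\le C\|\mu\|\sqrt{\log n}.
\end{equation}
On this event Lemma \ref{lem:layout} applies to both $X$ and $Z$, and $|D_{ij}(X)-D_{ij}(Z)|\le3Pm^{-1/2-c}$. Let $\eta'=4\eta\log n=o(n)$, and define
\[
\cQ=\Big\{q:\sum_i\ell_i\le\frac{n\log n}P\Big\},\quad F(Z)=\inf_{q\in\cQ}\cL(q;Z),\quad V(Z)=\{q\in\cQ:\cL(q;Z)<F(Z)+\eta'\}.
\]
The set $\cQ$ is not random. On (\ref{good}), we have $|\cL(q;X)-\cL(q;Z)|\le1.5\eta\log n$ for $q\in\cQ$. By Lemma \ref{lem:layout}, every $\eta$-optimal encoder for $X$ lies in $\cQ$, and hence in $V(Z)$. The lemma also gives $F(Z)=\min\cL(\cdot\,;Z)$, so it applies to every member of $V(Z)$.

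\step{Step 2: $V(Z)$ is small.} We perturb the noise by an independent copy. This device is used for near-maximizers of Gaussian fields in \cite{DEZ}, and here we adapt it to a quadratic objective.

Let $\Lambda_q=(I_n-\Omega)/v$. The first term of $\cL(q;Z)$ is $R(q;Z)=\frac12\langle Z,\Lambda_qZ\rangle$. Let $\tilde Z$ be an independent copy of $Z$, and let $Z_s=\sqrt{1-s^2}\,Z-s\tilde Z$. Then
\[
\cL(q;Z_s)=\cL(q;Z)-s\sqrt{1-s^2}\,\langle\Lambda_qZ,\tilde Z\rangle+s^2\{R(q;\tilde Z)-R(q;Z)\}.
\]
For $q\in\cQ$, the difference in braces is at most $(n\log n/P)\max_{i,j}|D_{ij}(\tilde Z)-D_{ij}(Z)|$. This bound has expectation at most $Cnm^{-1/2}\log^{3/2}n$. Take the infimum over $q\in V(Z)$ and then take expectations. The variable $F(Z)$ is integrable and has the same law as $F(Z_s)$. So the Gaussian width
\[
w(Z)=\E\Big[\sup_{q\in V(Z)}\langle\Lambda_qZ,\tilde Z\rangle\,\Big|\,Z\Big]\ge0
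\]
satisfies
\[
s\sqrt{1-s^2}\;\E w(Z)\le\eta'+Cs^2nm^{-1/2}\log^{3/2}n.
\]
Choose $s=m^{-c/2}$. By Markov's inequality, $w(Z)\le nm^{-1/2-c/3}$ with probability $1-o(1)$. Apply Sudakov's inequality to a maximal $\varepsilon$-separated subset of $\{\Lambda_qZ:q\in V(Z)\}$, with $\varepsilon^2=nm^{-1-c/3}$. We obtain a set $\mathcal N\subset V(Z)$, depending only on $Z$, with $\log|\mathcal N|\le Cnm^{-c/3}=o(n)$. Each $q\in V(Z)$ has some $\tilde q\in\mathcal N$ with
\begin{equation}\label{net}
\|(\Lambda_q-\Lambda_{\tilde q})Z\|_F^2\le nm^{-1-c/3}.
\end{equation}

\step{Step 3: $q$ and $\tilde q$ have almost the same adjacent pairs.} Let $I$ and $\tilde I$ be their sets from Lemma \ref{lem:layout}, and let $b_i'$ be row $i$ of $\Lambda_q-\Lambda_{\tilde q}$. By (\ref{net}), all but $o(n)$ subjects $i$ lie in $I\cap\tilde I$ and satisfy $\|b_i'Z\|^2\le m^{-1-c/6}$. For such $i$, part (a) gives $\|b_i\|_1\le4/(Pv)=4/m$. By (\ref{good}),
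\[
m\|b_i\|^2\le\|b_i'Z\|^2+C\sqrt{m\log n}\,\|b_i\|_1^2\le2m^{-1-c/6}.
\]
Hence $|\Omega_{ij}-\tilde\Omega_{ij}|\le2P^{-1}m^{-c/12}\le P^{-1-c'}$ for all $j$, with a constant $c'>0$. By part (b), any $j\in I\cap\tilde I$ that is adjacent to $i$ under $q$ is also adjacent to $i$ under $\tilde q$. So the two orders share all but $o(n)$ adjacent pairs.

\step{Step 4: the labels.} Fix an integer $h$. Given an order, take the average label in each window of $h$ consecutive subjects. Let $S_h$ be the sum of the squares of these averages, divided by $n$. For an order independent of $Y$, we have $\E S_h\le1/h$, and changing one label changes $S_h$ by at most $4/n$. The bounded differences inequality gives $S_h\le2/h$ except with probability $e^{-n/(8h^2)}$. By a union bound, this holds for all $\tilde q\in\mathcal N$ with probability $1-o(1)$.

By Step 3, all but $o(n)$ windows of $q$ are windows of $\tilde q$. So $S_h\le2/h+o(1)$ for all $q\in V(Z)$. The sum of the labels over any block of consecutive subjects is at most $n\sqrt{S_h}+2h$ in absolute value. Since $h$ is arbitrary, this sum is $o(n)$, uniformly in $q$ and in the block. Both halves of the order are therefore balanced, and Lemma \ref{lem:layout}(c) completes the proof. \qed

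\section{Proof of Theorem \ref{thm:UB}}
Here $P=m$ and $t\asymp\sqrt{\log n}$. The letter $L$ denotes a factor of size $n^{o(1)}$, which is uniform over subjects and may change from line to line. Let $\delta_0=P^{-1/2}$ and $\gamma=2\|\mu\|^2/m$, so that
\begin{equation}\label{gam}
\delta_0/\gamma+\gamma\le3P^{-c}.
\end{equation}
With probability $1-o(1)$, each class has $n/2+o(n)$ members and (\ref{good}) holds. Then
\begin{equation}\label{Dsplit}
D_{ij}=D^\circ_{ij}+\gamma P\,1\{Y_i\ne Y_j\},\qquad|D^\circ_{ij}/P-1|\le L\delta_0.
\end{equation}
The rest of the proof is deterministic. Let $q$ be a minimizer, indexed so that $a_1\le\dots\le a_n$.

The {\it range} of subject $i$ is the interval $a_i\pm C_1t\sigma_i$. The constant $C_1\ge2$ is chosen so that $q_i$ has mass at most $(nP)^{-20}$ outside its range. Contributions from outside the ranges are negligible in every estimate below, and we omit them.

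Steps 1--3 show that $q$ is a regular chain. Steps 4--5 show that its links are nearly identical. Step 6 reassembles the chain.

\step{Step 1: no subject is too narrow.} Suppose subject $i$ is added to subjects with total density $Q_0$ and optimal decoder $f_0=\sum_jr^0_jX_j$. The reconstruction cost rises by
\[
\int\frac{q_iQ_0}{q_i+Q_0}\cdot\frac12\|X_i-f_0\|^2,\qquad\text{where}\quad\frac12\|X_i-f_0\|^2=\sum_jr^0_jD_{ij}-\sum_{j<k}r^0_jr^0_kD_{jk}\in[P/3,2P].
\]
Note also that $\ell_i\le\int\min(q_i,Q-q_i)\le2\ell_i$.

Given $i$, pick $j\ne i$ in the set $I$ of Lemma \ref{lem:layout}. Removing $i$ and then $j$ saves at least $K_i+P\ell_i/3+K_j$. Put them back as $N(a_j\pm\sigma_j/2,\ \sigma_j^2/(10t)^2)$. Each new density is at most $Ctq_j$, and their mutual overlap is at most $1/P$. So putting them back costs at most $2K_j+Ct$. By minimality, $K_i+P\ell_i/3\le(1+o(1))\log n$. Thus, for every $i$,
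\begin{equation}\label{apriori}
n\sigma_i\phi(a_i)\ge1/L,\qquad a_i^2\le(2+o(1))\log n,\qquad\sigma_i\le L,\qquad\ell_i\le L/P.
\end{equation}
Suppose $1/L\le\sigma_i/\sigma_j\le L$, and let $u=|a_i-a_j|/(\sigma_i+\sigma_j)$. Near the point that is $u$ standard deviations from both means, we find $\int\min(q_i,q_j)\ge\phi(u+1)/L$. Hence
\begin{equation}\label{sep}
|a_i-a_j|\ge(1-o(1))\,t(\sigma_i+\sigma_j).
\end{equation}
Apply (\ref{sep}) within each of the $O(\log n)$ dyadic scales of the $\sigma_i$. This gives three {\it packing bounds}:
\begin{itemize}
\item An interval of length $h$ meets $O(1+h/(t\sigma))$ ranges of scale $\sigma$. In particular, each point lies in $O(\log n)$ ranges.
\item For $s\le1$, at most $L/s$ subjects have $\sigma_i\ge s$.
\item $\sum_i\sigma_i\le L$.
\end{itemize}

\step{Step 2: no subject is too wide.} Let $H$ be an interval of length $h\le1/t$ centered at $z=O(t)$, and suppose it meets $N_0$ ranges. We claim that $nh\phi(z)\le L(N_0+1)$.

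Let $N_1=(N_0+1)\lceil\log n\rceil$ and $N_2=N_0+N_1$. The claim is trivial if $N_2>n/2$. Otherwise, remove those $N_0$ subjects and $N_1$ further subjects of $I$. This saves at least $N_1\log n$. Put all of them back with equal, non-overlapping ranges that fill $H$. The added reconstruction cost is negligible, and each KL term is at most $\log\{CtN_2/(h\phi(z))\}$. If this were at most $\log n-2$, the loss would change by at most $N_0\log n-2N_2+o(1)<0$. This proves the claim. Combining it with the first packing bound, we get, for any fixed $\delta>0$:
\begin{equation}\label{holes}
\text{if }nh\phi(z)\ge n^\delta,\text{ then at least }nh\phi(z)/L\text{ ranges lie inside }z\pm3h/2.
\end{equation}

Now fix $j$ and let $h=\min(\sigma_j,1/t)$. Suppose some $z$ with $|z|\le|a_j|$ and $|z-a_j|\le t\sigma_j/2$ has $nh\phi(z)\ge n^\delta$. By (\ref{apriori}) and packing, the intervals $a_i\pm\sigma_i$ of the subjects in (\ref{holes}) cover a set of length at least $h/L\ge\sigma_j/L$. On this set $Q-q_j\ge q_j\ge P^{-1/4}/(L\sigma_j)$. So $\ell_j\ge P^{-1/4}/L$, which contradicts (\ref{apriori}). Thus no such $z$ exists. Taking $z=a_j$ gives
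\begin{equation}\label{scale}
1/L\le n\sigma_j\phi(a_j)\le L\qquad\text{for all }j.
\end{equation}
Taking $z$ as close to $0$ as allowed, and using $a_j^2\le(2+o(1))\log n$, gives $\max_j\sigma_j=o(1)$. So $\log\phi$ varies by $o(\log n)$ over any range. By (\ref{scale}), subjects whose ranges meet have widths within a factor $L$. Consequently (\ref{sep}) holds for all pairs.

Fix $\delta=cc_0/2$, and call $k$ {\it inner} if $n\phi(a_k)\ge n^\delta$. The inner subjects form a block and have $\sigma_k\le Ln^{-\delta}$. There are at most $Ln^\delta$ other subjects. By (\ref{holes}) with $h=n^{-\delta/2}$, the gaps next to an inner subject are $O(n^{-\delta/2})$. These facts and Steps 3--4 remain valid with $\delta/2$ in place of $\delta$. We may therefore use them for all subjects within $L$ places of the inner block.

\step{Step 3: the inner subjects form a chain.} Let $f$ be the optimal decoder, and let
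\[
e_i(z)=\tfrac12\|X_i-f(z)\|^2\le2P(1-r_i(z))^2.
\]
Write $\E_i$ for the expectation over $z=a_i+\sigma_ig$ with $g\sim N(0,1)$. Differentiating (\ref{elbo}) with $f$ held fixed gives
\begin{equation}\label{stat}
\E_i[e_ig]=-a_i\sigma_i,\qquad\E_i[e_i(g^2-1)]=1-\sigma_i^2.
\end{equation}
Fix $\kappa\in(0,1)$. If $|g|\le(1-\kappa)t$, then by (\ref{sep}) the point $z$ is at least $(1-o(1))t\sigma_j$ from every other $a_j$. So $1-r_i\le LP^{-1}e^{g^2/2}$ there. For $|g|\ge(1+\kappa)t$ we use $e_i\le2P$. Together these give
\begin{equation}\label{conc}
\E_i\big[e_i(1+g^2);\ \big||g|-t\big|\ge\kappa t\big]\le P^{-\kappa}.
\end{equation}
Since $\kappa$ is arbitrary, (\ref{stat}) yields $\E_ie_i\sim t^{-2}$ and $\E_i[e_i|g|]\sim t^{-1}$ for all $i$. For inner $k$ it also yields
\[
w_k:=\E_k[e_kg;\ g>0]\sim1/(2t).
\]

Since $\sum_iq_i(f-X_i)=0$, the derivatives of the $e_i$ satisfy $\sum_iq_ie_i'=0$ pointwise. Let $k$ be inner. Let $\chi$ rise linearly from $0$ to $1$ on the interval $T=a_k\pm t\sigma_k/2$, and be constant on either side. Integrating by parts,
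\begin{equation}\label{stress}
\sum_i\E_i\big[e_i\{\chi(z)g/\sigma_i-\chi'(z)\}\big]=0.
\end{equation}
By (\ref{conc}), term $k$ equals $(w_k+O(P^{-1/2}))/\sigma_k$. By (\ref{stat}), any other term equals $-a_i1\{i>k\}$ plus an error, which matters only if the range of $i$ meets $T$. Fix a large constant $A$.
\begin{itemize}
\item If $\sigma_i\le A\sigma_k$, then (\ref{sep}) shows that the error comes from $|g|\ge(1+1/(3A))t$. There are at most $L$ such terms. By (\ref{conc}), their errors total $o(1/(t\sigma_k))$.
\item If $\sigma_i>A\sigma_k$, the error is at most $2/(t\sigma_i)+2/(t^3\sigma_k)$. There are $O(1)$ such subjects in each of $o(\log n)$ dyadic scales. Their errors total $(C/A+o(1))/(t\sigma_k)$.
\end{itemize}
Since $A$ is arbitrary,
\[
F_k:=\sum_{i>k}a_i\sim\frac1{2t\sigma_k}.
\]
Now $F_k\ge n^\delta/L$, while $F_k-F_{k+1}=O(t)$. So all subjects within $L$ places of $k$ have width $(1+o(1))\sigma_k$. This includes every subject whose range meets that of $k$. Define
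\[
u_k=\frac{a_{k+1}-a_k}{\sigma_k+\sigma_{k+1}},\qquad\rho_k=\log\frac{\sigma_{k+1}}{\sigma_k}.
\]
If $u_k\ge(1+\kappa)t$, then $Q-q_k\le LP^{-(1+\kappa)^2}/\sigma_k$ for $0\le g\le(1+\kappa/2)t$. Since $q_ke_k\le2P(Q-q_k)$, this and (\ref{conc}) would make $w_k$ polynomially small, a contradiction. With (\ref{sep}), we conclude that
\begin{equation}\label{chain}
u_k\sim t,\qquad\rho_k=o(1)\qquad\text{for inner }k.
\end{equation}
In particular, only the ranges of boundedly many neighbors meet $[a_k,a_{k+1}]$. Every other subject is now at least $(3/2-o(1))t$ of its own standard deviations from $T$. So the errors in (\ref{stress}), including that of term $k$, total at most $LP^{-5/4}/\sigma_k$. This gives
\begin{equation}\label{force}
\sigma_kF_k=w_k+O(1/P).
\end{equation}

\step{Step 4: the cost of one link.} The integral $\int q_kq_{k+1}/(q_k+q_{k+1})$ depends only on $(u_k,\rho_k)$. Call it $\omega(u_k,\rho_k)$. The substitution $z=a_k+u_k\sigma_k+\sqrt{\sigma_k\sigma_{k+1}}\,x/u_k$ gives
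\[
\omega(u,\rho)=\frac{\phi(u)}uG(\rho,u^{-2}),\qquad G(\rho,\varepsilon)=\int\frac{dx}{b^{-1}e^{bx+\varepsilon b^2x^2/2}+b\,e^{-x/b+\varepsilon x^2/(2b^2)}},\quad b=e^{\rho/2}.
\]
On $[-1,1]\times[0,1]$, the integrand and its derivatives in $(\rho,\varepsilon)$ decay exponentially in $x$. So $G$ is smooth and positive there. It is also even in $\rho$. Hence, for $u\ge1$ and $|\rho|\le1$,
\begin{equation}\label{omega}
\partial_u\log\omega=-u+O(1/u),\qquad\partial_\rho\log\omega=O(|\rho|),\qquad\nabla^2\log\omega=O(1).
\end{equation}

The reconstruction cost is $\int\Psi$, where $\Psi=\sum_{i<j}D_{ij}q_iq_j/Q$, and $e_i=\partial\Psi/\partial q_i$. Write $D_k=D_{k,k+1}$ and $\Psi_k=D_kq_kq_{k+1}/(q_k+q_{k+1})$. Both $\Psi-\Psi_k$ and each $q_l\,\partial(\Psi-\Psi_k)/\partial q_l$ are $O(P)\cdot(Q-q_k-q_{k+1})$. Under (\ref{chain}), $Q-q_k-q_{k+1}$ has mass at most $P^{-4+o(1)}$ on $[a_k,a_{k+1}]$. The same bound holds for the mass of $\min(q_k,q_{k+1})$ outside this interval. Differentiating in $(u_l,\rho_l)$ only introduces factors that are polynomial in $t$ and in the standardized coordinates. By affine invariance, we obtain
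\begin{equation}\label{link}
\int_{a_k}^{a_{k+1}}\Psi=D_k\,\omega(u_k,\rho_k)+\mathrm{Rem}_k.
\end{equation}
Here $\mathrm{Rem}_k$ depends only on the $D_{ij}$ and the $(u_l,\rho_l)$ of boundedly many neighbors. It is $O(P^{-2})$, and so is its gradient in the $(u_l,\rho_l)$. In the same way,
\begin{equation}\label{Om}
\Omega_{k,k+1}=\omega(u_k,\rho_k)+O(P^{-3}),\qquad\sum_{l:|l-k|>1}\Omega_{kl}=O(P^{-3}).
\end{equation}
These two formulas use only the local chain structure and the bound $|D_{ij}|\le2P$. So they also apply to other chains, and with $D^\circ$ in place of $D$.

\step{Step 5: the links are nearly identical.} Define
\[
y_k=-D_ku_k\,\partial_u\omega(u_k,\rho_k),\qquad A_k=\frac{\sigma_ky_k}{\sigma_k+\sigma_{k+1}},\qquad B_k=y_k-A_k,\qquad\varepsilon_k=L\sigma_k+1/P.
\]
By Step 4, we may replace $e_k$ in (\ref{stat}) by $\partial\Psi_k/\partial q_k$ for $g>0$, and by $\partial\Psi_{k-1}/\partial q_k$ for $g<0$. We may then extend each integral to the whole line. The total error is $O(P^{-2})$. This gives $w_k=A_k/u_k+O(P^{-2})$ and, by (\ref{omega}),
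\[
\frac{A_k}{u_k}-\frac{B_{k-1}}{u_{k-1}}=O\Big(\frac{\varepsilon_k}t\Big),\qquad A_k+B_{k-1}=1+O\Big(\varepsilon_k+\frac{|\rho_k|y_k+|\rho_{k-1}|y_{k-1}}{t^2}\Big).
\]
In particular, $y_k=O(1)$. Let $\bar u\sim t$ solve $-P\bar u\,\partial_u\omega(\bar u,0)=1$, and put
\[
\bar\omega=\omega(\bar u,0)\sim1/(Pt^2),\qquad\xi_k=t|u_k-\bar u|+|\rho_k|=o(t^2).
\]
Solving the two equations shows that $A_k$ and $B_{k-1}$ both equal $\frac12+O(\varepsilon_k+t^{-2}(\xi_{k-1}+\xi_k))$. Now $\rho_k=\log(B_k/A_k)$. Also, by (\ref{omega}),
\[
\log(A_k+B_k)=\log(D_k/P)-(1+o(1))\,t(u_k-\bar u)+O(|\rho_k|).
\]
Therefore
\[
\xi_k\le C(\varepsilon_k+|D_k/P-1|)+Ct^{-2}(\xi_{k-1}+\xi_k+\xi_{k+1}).
\]
Let $c_l=1\{Y_l\ne Y_{l+1}\}$. Iterating $\lceil\log n\rceil$ times and using (\ref{Dsplit}), we get for inner $k$
\begin{equation}\label{xi}
\xi_k\le L(\sigma_k+\delta_0)+C\gamma\sum_l2^{-|k-l|}c_l,\qquad\omega(u_k,\rho_k)=\bar\omega\,(1+O(\xi_k)).
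\end{equation}

Let $M=\{k:n\phi(a_k)\ge1/\delta_0\}$. This is a possibly empty block of inner subjects, and at most $L/\delta_0$ subjects lie outside it. On $M$ and its nearest neighbors, $\sigma_k\le L\delta_0$ and $\xi_k\le L\gamma$. So (\ref{force}) gives $2\bar u\sigma_kF_k=1+O(L\gamma)$, and hence $F_k(a_{k+1}-a_k)=1+O(L\gamma)$. Since $F_{k+1}=F_k-a_{k+1}$,
\[
\log\frac{F_{k+1}}{F_k}=\log\frac{\phi(a_{k+1})}{\phi(a_k)}+O(L\gamma)(a_{k+1}-a_k).
\]
The gaps add up to $O(t)$. So the numbers $s_k=\sigma_k\phi(a_k)$ satisfy
\begin{equation}\label{equal}
s_k/s_l=1+O(L\gamma)\qquad\text{for all }k,l\text{ in or next to }M.
\end{equation}

\step{Step 6: sorting the chain.} Let $N=\sum_lc_l\ge1$ be the number of changes of class. Let $N_{in}$ count those between two inner subjects, so that $N\le N_{in}+Ln^\delta$. Let $\cL^\circ$ be the loss (\ref{loss}) with $D^\circ$ in place of $D$. Then
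\[
\cL=\cL^\circ+\gamma P\cdot\cut,\qquad\cut=\sum_{i<j:\,Y_i\ne Y_j}\Omega_{ij}.
\]
By (\ref{Om}) and (\ref{xi}), $\cut(q)\ge(1-o(1))N_{in}\bar\omega$. We construct an encoder $q''$ with
\begin{equation}\label{goal}
\cut(q'')\sim\bar\omega,\qquad\cL^\circ(q'')\le\cL^\circ(q)+L(N+n^\delta)(\delta_0+\gamma^2).
\end{equation}
Sort the subjects by class, keeping the order within each class. Let $b(k)$ be the new rank of subject $k$. The map $b$ is a translation on each of $N+1$ blocks. Let $M_0=\{k\in M:b(k)\in M\}$; at most $L/\delta_0$ subjects lie outside $M_0$. Extend the restriction of $b$ to $M_0$ to a permutation $b'$ of $M$, by sending $M\setminus M_0$ to the unused ranks in increasing order. Then $b'$ is a translation on each of $O(N)$ blocks.

\medskip\noindent{\it First move: transport the subjects of $M$ together with their cells.} If $M$ is empty, set $q'=q$. Otherwise, define
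\[
x_k=\Phi(a_k),\qquad\tilde u_k=\frac{x_{k+1}-x_k}{s_k+s_{k+1}},\qquad\tilde\rho_k=\log\frac{s_{k+1}}{s_k}.
\]
The cells $[x_k-\tilde u_{k-1}s_k,\ x_k+\tilde u_ks_k]$, $k\in M$, tile an interval. Translate them within this interval into the order $b'$, keeping each $s_k$. Convert back by $a=\Phi^{-1}(x)$ and $\sigma=s/\phi(a)$. Call the resulting encoder $q'$.

This move breaks $O(N)$ links and creates the same number of new ones. All other links keep their values of $(\tilde u,\tilde\rho)$. A Taylor expansion around the midpoint of a link gives
\begin{equation}\label{taylor}
\rho_k=\tilde\rho_k+O(L\sigma_k),\qquad u_k=\tilde u_k+O\big(L\sigma_k(|\tilde\rho_k|+\sigma_k)\big).
\end{equation}
A new link joins one side of a broken link $e$ to the opposite side of a broken link $e'$. Its $\tilde u$ is the average of $\tilde u_e$ and $\tilde u_{e'}$, weighted by the two values of $s$. By (\ref{xi}) and (\ref{equal}), it has
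\begin{equation}\label{new}
\tilde u=\tfrac12(\tilde u_e+\tilde u_{e'})+O(L\gamma^2),\qquad\tilde\rho=O(L\gamma),\qquad|\tilde u_e-\tilde u_{e'}|\le L\gamma.
\end{equation}
So $q'$ is again a chain. Indexed by rank, both $q$ and $q'$ have $\sigma_k\le L\delta_0$ near $M$ and $\sum_k\sigma_k\le L$. At inner ranks, both satisfy
\begin{equation}\label{xi2}
\xi_k\le L(\sigma_k+\delta_0)+\zeta_k,\qquad0\le\zeta_k\le L\gamma,\qquad\sum_k\zeta_k\le L\gamma N.
\end{equation}

We now compare their losses. Note that $K_k=-\log s_k+\sigma_k^2/2$ plus a constant. For $k$ in or near $M$, drop the term $\sigma_k^2/2$, and replace $(u,\rho)$ by $(\tilde u,\tilde\rho)$ in (\ref{link}). By (\ref{omega}), (\ref{taylor}) and (\ref{xi2}), this changes each of $\cL^\circ(q)$ and $\cL^\circ(q')$ by at most
\[
\sum_{k\text{ in or near }M}L\sigma_k(|\tilde\rho_k|+\sigma_k+P^{-2})\le LN\delta_0.
\]
After this replacement, the two losses have the same terms except near the broken and new links. There, $O(N)$ remainders change by $O(P^{-2})$ each. By (\ref{omega}) and (\ref{new}), the value of $\omega$ on a new link is the average of its values on $e$ and $e'$, up to $O(L\gamma^2\bar\omega)$. Each broken link occurs once as $e$ and once as $e'$, so these averages add up to the old total. Finally, $D^\circ=P(1+O(L\delta_0))$. Hence
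\[
\cL^\circ(q')\le\cL^\circ(q)+LN(\delta_0+\gamma^2).
\]

\medskip\noindent{\it Second move: reassign the remaining subjects.} Keep the $n$ densities of $q'$, and give the one of rank $b(k)$ to subject $k$. This is $q''$. The total KL term does not change, and neither does the matrix $\Omega$ indexed by rank. At most $L/\delta_0$ ranks change occupant, and each $D^\circ$ changes by at most $LP\delta_0$.

Write the off-diagonal part of $\Omega$ as $\bar\omega$ times the adjacency matrix of the path, plus a remainder $E$. The orders of $q'$ and $q''$ share all but $O(N)$ adjacent pairs of subjects. So the path part changes the loss by at most $LN\delta_0$. By (\ref{Om}) and (\ref{omega}), row $k$ of $E$ has $\ell^1$-norm at most $C\bar\omega(\xi_{k-1}+\xi_k)+CP^{-3}$ if $k$ is inner. By (\ref{apriori}), each other row has norm at most $L/P$. Only the rows of ranks that change occupant matter. By (\ref{xi2}), their norms add up to at most $L(N+n^\delta)/P$. So $E$ changes the loss by at most $L(N+n^\delta)\delta_0$.

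In $q''$ the class changes once, at the inner rank $n/2+o(n)$. Only boundedly many pairs across this rank have ranges that meet, so (\ref{Om}) and (\ref{xi2}) give $\cut(q'')\sim\bar\omega$. This proves (\ref{goal}).

\medskip\noindent{\it Conclusion.} Since $\cL(q)\le\cL(q'')$ and $P\bar\omega\sim t^{-2}$, (\ref{goal}) and (\ref{gam}) give
\[
(1-o(1))N_{in}-(1+o(1))\le L(N_{in}+n^\delta)P^{-c}.
\]
Because $n^\delta\le P^{c/2}$, this forces $N_{in}\le1$. So the $n-o(n)$ inner subjects form at most two pure blocks. Both classes have $n/2+o(n)$ members, so there are two blocks, and they meet at rank $n/2+o(n)$. Lemma \ref{lem:layout}(c) completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Bozkurt} A. Bozkurt, B. Esmaeili, J.-B. Tristan, D. H. Brooks, J. G. Dy and J.-W. van de Meent. Rate-regularization and generalization in VAEs. arXiv:1911.04594, 2019.
\bibitem{CJK} D. Chen, J. Jin and Z. T. Ke. Subject clustering by IF-PCA and several recent methods. arXiv:2306.05363, 2023.
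\bibitem{Dai} B. Dai, Y. Wang, J. Aston, G. Hua and D. Wipf. Hidden talents of the variational autoencoder. arXiv:1706.05148, 2017.
\bibitem{DS} S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. {\it J. Mach. Learn. Res.} 8, 203--226, 2007.
\bibitem{DEZ} J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. {\it Ann. Probab.} 43, 3468--3493, 2015.
\bibitem{Hornik} K. Hornik. Approximation capabilities of multilayer feedforward networks. {\it Neural Networks} 4, 251--257, 1991.
\bibitem{IH} Y. Ichikawa and K. Hukushima. High-dimensional asymptotics of VAEs: threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663, 2023.
\bibitem{JKW} J. Jin, Z. T. Ke and W. Wang. Phase transitions for high dimensional clustering and related problems. {\it Ann. Statist.} 45, 2151--2189, 2017.
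\bibitem{JW} J. Jin and W. Wang. Influential features PCA for high dimensional clustering. {\it Ann. Statist.} 44, 2323--2359, 2016.
\bibitem{Kalinin} S. V. Kalinin. The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972, 2026.
\bibitem{KW} D. P. Kingma and M. Welling. Auto-encoding variational Bayes. {\it ICLR}, 2014.
\bibitem{Mendes} V. C. Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani and L. Zdeborov\'a. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
\bibitem{Pollard} D. Pollard. Quantization and the method of $k$-means. {\it IEEE Trans. Inform. Theory} 28, 199--205, 1982.
\bibitem{RV} D. J. Rezende and F. Viola. Taming VAEs. arXiv:1810.00597, 2018.
\bibitem{Vershynin} R. Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.
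\end{thebibliography}

\end{document}
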